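\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[vlined,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hl}{\widehat\ell}
\newcommand{\Bias}{\mathbf{Bias}}
\newcommand{\FTRL}{\mathbf{FTRL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{formal}{Theorem 1 (Formal)}

\title{A Short Proof of Nearly Tight Bounds for Cross-Learning\\
Contextual Bandits with Graphical Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bidder in a repeated first-price auction learns from one bid how other bids
would have fared, whatever her private value. Cross-learning contextual
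bandits with graphical feedback abstract this situation. Huang and Huang
proved that expected regret $\widetilde O(\sqrt{\alpha T})$ is achievable in
this model for oblivious adversarial losses, i.i.d.\ contexts of unknown law,
and any strongly observable graph with independence number $\alpha$. We give a
short, elementary proof of their theorem by using a simpler algorithm. It runs
exponential weights on the most recently observed loss of each arm. Between
observations, this stored loss fades toward $0$ if the arm has a self-loop and
toward $1$ if it does not. No observation probability is estimated, and no
concentration inequality is needed, because one summation by parts gives the
bias exactly. With $K$ arms, the regret is at most
$21\sqrt{\alpha T\log K\log(eKT)}$ for any number of contexts.
\end{abstract}

\section{Introduction}

One decision often tells a learner about many others. In a first-price
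auction that announces the winning bid, a bidder can work out the result of
every bid above her own. She can also compute what each of those results would
have been worth at any other private value \citep{Han24}. If bids are arms and
values are contexts, the first inference is described by a feedback graph, and
the second is called cross-learning.

The general model has $K$ arms, $M$ contexts and $T$ rounds. Losses are
adversarial, contexts are i.i.d.\ from an unknown law $\nu$, and the graph has
independence number $\alpha$. With one context, the minimax regret on strongly
observable graphs is $\widetilde\Theta(\sqrt{\alpha T})$ \citep{Alon15}.
\citet{Wen24} asked whether this rate survives when there are many contexts.
\citet{HH25a} showed that it does.

\begin{theorem}[Informal; \citealp{HH25a}]\label{thm:main}
On every fixed strongly observable graph, there is an algorithm that does not
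know $\nu$ and has expected regret $\widetilde O(\sqrt{\alpha T})$ against
every oblivious adversary.
\end{theorem}

Their proof, the only one we know of, divides observed losses by estimates of
the unknown observation probabilities. Forming these estimates takes epochs,
delayed snapshots, rejection sampling and sample splitting. Analyzing them
takes concentration events, a clipped and stopped proxy process, moment bounds
for random denominators, and a comparison of two coupled trajectories. Arms
without self-loops add an empirical selector, a correction term and a shift of
the losses. We prove Theorem~\ref{thm:main} with none of these devices.

\paragraph{Contributions.}
First, we give a one-parameter algorithm that attains the rate under the same
assumptions, including on graphs with missing self-loops. It replaces the
algorithm of \citet{HH25a}, which we do not reanalyze. Second, we give a
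complete analysis in about two pages. It relies on no outside result, since we
also prove the two standard lemmas that it uses. Third, the conclusion is
slightly stronger. The bound has an explicit constant, contains no $\log M$
factor, and allows the losses to depend on past play.

\subsection{Technical Overview}

\paragraph{Unknown context distribution.}
An arm observed with probability $w$ waits about $1/w$ rounds for its next
observation. If we keep feeding its last observed loss to exponential weights,
that loss receives roughly its importance weight, although we never compute
$w$. The weight is inexact because $w$ changes during the wait. However, every
input now lies in $[0,1]$, so with learning rate $\eta$ all probabilities
change by a factor of at most $e^{\eta}$ per round, on every sample path. We
let stored losses fade at rate $2\eta$. This outweighs the drift and gives the
bias a definite sign.

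\paragraph{Arms without self-loops.}
We may choose that sign separately for each arm. Let $m$ be the probability of
playing the arm, averaged over contexts, and let $h=(1-w)/w$. Fading toward
$0$ underestimates the loss. This hurts only when the learner plays the arm,
and costs $O(\eta mh)$ per round. Fading toward $1$ overestimates the loss.
This hurts only when the learner avoids the arm, and costs $O(\eta(1-m)h)$.
For arms with self-loops we make the first choice, and the terms $mh$ sum to
$\widetilde O(\alpha)$. For all other arms we make the second. There $w=1-m$,
so $(1-m)h=m$, and these terms sum to at most $1$.

\subsection{Related Work}

\paragraph{Bandits with feedback graphs.}
The model is due to \citet{MS11}, and \citet{Alon15} classified its minimax
rates. Our Lemma~\ref{lem:graph} is a version of their Lemma~5 and of Lemma~1
of \citet{Kocak14}. Its proof bounds the mass of poorly observed arms through
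an independent set, as \citet{LST18} do for undirected graphs. Measuring the
loss of a loopless arm from $1$ instead of $0$ is an idea we take from
\citet{ZL19}. They apply it, with a known importance weight, to a loopless arm
of probability above $1/2$. \citet{HH25a} follow the special-arm correction of
\citet{Luo23} instead.

\paragraph{Cross-learning.}
\citet{Bal19} introduced cross-learning and obtained
$\widetilde O(\sqrt{KT})$ regret for known $\nu$. \citet{SZ23} reached the
same rate for unknown $\nu$ through the epoch construction, and \citet{HH25b}
showed that it holds with high probability. \citet{Han24} and \citet{Wen24}
added feedback graphs under stochastic losses. The closest work to ours is
\citet{HH25a}. When the graph has only self-loops, our argument also gives a
short proof of the $\widetilde O(\sqrt{KT})$ rate for unknown $\nu$.

\paragraph{Waiting times as importance weights.}
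Geometric resampling \citep{NB13} replaces an inverse probability by a waiting
time. Reusing the last observed loss is the \emph{Counting Asleep Times}
estimator of \citet{NV14}, designed for arms that are available with a fixed
probability. For adversarial MDPs, \citet{LT26} also pass each observed loss
to the learner gradually, with a weight that decreases according to an
estimated visit probability. Our fading plays the role of implicit exploration
\citep{Kocak14}, and the multiplicative stability of exponential weights is a
familiar tool for delayed feedback \citep{CGMM16}. What we add is that a fixed
fading rate, directed by the self-loops, lets the estimator of \citet{NV14}
handle observation probabilities that are driven by the learner's own updates.

\section{Problem Setup and Preliminaries}

Let $G$ be a known directed graph on the arms $[K]$. We assume $K\ge2$, since
otherwise the regret is zero. Put $\Nin(a)=\{b:b\to a\}$ and
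$\Nout(a)=\{b:a\to b\}$. Let $S$ be the set of arms with a self-loop, and let
$\bar S=[K]\setminus S$. We assume that $G$ is \emph{strongly observable},
which means that $\Nin(a)=[K]\setminus\{a\}$ for each $a\in\bar S$. A set of
arms is independent if no edge joins two distinct members, and $\alpha$ is the
largest size of such a set. We abbreviate $\sum_{a\in V}p(a)$ to $p(V)$.
Logarithms are natural.

The losses $\ell_{t,c}\in[0,1]^K$, for $t\in[T]$ and $c\in[M]$, are fixed in
advance. In round $t$, the learner sees a context $c_t\sim\nu$, drawn
independently of the past, and plays an arm $A_t$. It is then shown
$\ell_{t,c}(a)$ for all $c\in[M]$ and all $a\in\Nout(A_t)$. Its regret against
a policy $\pi:[M]\to[K]$ is
\[
\Reg_T(\pi)=\E\sum_{t=1}^T
\bigl(\ell_{t,c_t}(A_t)-\ell_{t,c_t}(\pi(c_t))\bigr).
\]
We write $\pi_c\in\{0,1\}^K$ for the indicator vector of $\pi(c)$, and $\F_t$
for the history of the first $t$ rounds.

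\section{Algorithm}

\subsection{Warm-up: a fixed observation probability}

The following calculation motivates the algorithm and is not used in the
proof. Suppose that an arm is observed independently with probability $w$ in
each round. Store its loss whenever it is observed, and multiply the stored
value by $\lambda\le1$ whenever it is not. Ignoring the end of the horizon,
the loss of a given round enters the sum of the stored values with expected
weight
\[
w\sum_{k\ge0}\lambda^k(1-w)^k=\frac{1}{1+(1-\lambda)h},
\qquad h=\frac{1-w}{w}.
\]
For $\lambda=1$ the weight is $1$, as \citet{NV14} observed. For $\lambda<1$
the bias is one-sided and at most $(1-\lambda)h$. Lemma~\ref{lem:parts} is the
counterpart of this formula when $w$ depends on the history.

\subsection{Algorithm statement}

Give each arm the \emph{default loss}
\[
d(a)=\begin{cases}0,&a\in S,\\ 1,&a\in\bar S.\end{cases}
\]
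Algorithm~\ref{alg:main} runs exponential weights, that is, negative-entropy
FTRL, in every context. Its input is a table of stored losses that fade toward
$d$. By induction, every stored loss lies in $[0,1]$. A round takes $O(MK)$
operations.

\begin{algorithm}[ht]
\caption{Exponential weights on fading last observations}\label{alg:main}
\DontPrintSemicolon
\textbf{Input:} $\eta\in(0,1]$. Set $\lambda=e^{-2\eta}$, and set
$\hl_{0,c}=d$ for all $c$.\;
\For{$t=1,\dots,T$}{
  For all $c,a$, set
  $p_{t,c}(a)\propto\exp\bigl(-\eta\sum_{s=1}^{t-1}\hl_{s,c}(a)\bigr)$ and
  $r_{t,c}(a)=(1-\eta)p_{t,c}(a)+\eta/K$.\;
  Receive $c_t$ and play $A_t\sim r_{t,c_t}$.\;
  For all $c,a$, set
  $\hl_{t,c}(a)=\begin{cases}
  \ell_{t,c}(a),&A_t\in\Nin(a),\\
  \lambda\,\hl_{t-1,c}(a)+(1-\lambda)\,d(a),&\text{otherwise.}
  \end{cases}$\;
}
\end{algorithm}

\section{Analysis}

\begin{formal}
Let $G$ be strongly observable, and set $\iota=\log(eKT)$ and
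$\eta=\sqrt{\log K/(\alpha\iota T)}$. For every $M$, every $\nu$, every loss
sequence and every policy $\pi$, Algorithm~\ref{alg:main} has
\[
\Reg_T(\pi)\le21\sqrt{\alpha T\iota\log K}.
\]
\end{formal}

We split the regret into three terms here and bound them in the appendix.

\paragraph{Population quantities.}
Define
\[
m_t=\sum_c\nu(c)\,r_{t,c},\qquad
w_t(a)=m_t(\Nin(a)),\qquad
h_t(a)=\frac{1-w_t(a)}{w_t(a)}.
\]
These are $\F_{t-1}$-measurable and appear only in the analysis. Given
$\F_{t-1}$, the arm $A_t$ has law $m_t$. Thus $w_t(a)$ is the probability of
observing $a$, and $h_t(a)$ is the odds against observing it. No $\Nin(a)$ is
empty, so $w_t(a)\ge\eta/K$, and all random variables below are bounded.

\paragraph{Regret decomposition.}
Given $\F_{t-1}$, the expected regret of round $t$ is
$\sum_c\nu(c)\ip{r_{t,c}-\pi_c,\ell_{t,c}}$. Adding and subtracting
$\hl_{t,c}$ and $d$ gives
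\begin{equation}\label{eq:decomp}
\begin{aligned}
\Reg_T(\pi)
={}&\underbrace{\E\sum_{t,c}\nu(c)\ip{r_{t,c}-\pi_c,\hl_{t,c}}}_{\FTRL}\\
&+\underbrace{\E\sum_{t,c}\nu(c)\ip{r_{t,c}-d,\ell_{t,c}-\hl_{t,c}}}_{\Bias_1}
-\underbrace{\E\sum_{t,c}\nu(c)\ip{\pi_c-d,\ell_{t,c}-\hl_{t,c}}}_{\Bias_2}.
\end{aligned}
\end{equation}

\paragraph{What each term controls.}
$\FTRL$ is a full-information regret on losses in $[0,1]$, and is at most
$\log K/\eta+2\eta T$ (Lemma~\ref{lem:ftrl}). $\Bias_1$ is the estimation
error on the learner's side, and $\Bias_2$ is the error on the comparator's
side. One identity evaluates both (Lemma~\ref{lem:parts}). It shows that
$\Bias_2\ge0$ and that $\Bias_1=\widetilde O(\alpha+\eta\alpha T)$
(Lemma~\ref{lem:bias}).

\paragraph{Adaptive losses.}
Apart from their range, the proof uses only one property of the losses: each
$\ell_{t,c}$ is $\F_{t-1}$-measurable. The bound therefore also holds, for
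each fixed $\pi$, when the adversary chooses the losses of round $t$ after
seeing the earlier rounds.

\section{Conclusion}

The rate $\widetilde O(\sqrt{\alpha T})$ for cross-learning with graphical
feedback can be reached without estimating the context distribution. Holding
the last observation supplies the importance weight, fading fixes the sign of
the error, and the direction of fading handles missing self-loops. The
argument bounds expected regret only. It also uses that the graph is fixed,
since a change of graph could make the observation odds jump.

\appendix

\section{Graph Structure}

The first lemma is standard \citep{Kocak14,Alon15}. We prove it to keep the
paper self-contained.

\begin{lemma}[Graph sum]\label{lem:graph}
Let $m$ be a probability vector on $[K]$ whose entries are at least
$\epsilon>0$, and let $w(a)=m(\Nin(a))$. Then
\[
\sum_{a\in S}\frac{m(a)}{w(a)}\le2\alpha\log\frac{e}{\epsilon}.
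\]
\end{lemma}

\begin{proof}
We claim that $m(U)\le2\alpha\theta$ whenever $U\subseteq S$ and $w\le\theta$
on $U$. For any nonempty $V\subseteq U$, summing over the edges inside $V$ in
two ways gives
\[
\sum_{a\in V}m(a)\,m(\Nout(a)\cap V)
=\sum_{a\in V}m(a)\,m(\Nin(a)\cap V)\le\theta\,m(V).
\]
Hence some $a\in V$ has $m(\Nout(a)\cap V)\le\theta$. Starting from $V=U$,
repeatedly pick such an $a$ and delete $\Nin(a)\cup\Nout(a)$ from $V$. Each
step deletes mass at most $2\theta$, and it deletes $a$ itself because
$a\in S$. The picked arms are independent, so $V$ is empty after at most
$\alpha$ steps. This proves the claim.

List $S$ as $a_1,a_2,\dots$ in nondecreasing order of $w$, and put
$\mu_i=m(a_1)+\dots+m(a_i)\in[\epsilon,1]$. The claim gives
$\mu_i\le2\alpha w(a_i)$, so the sum in the lemma is at most
$2\alpha\sum_i m(a_i)/\mu_i$. The term $i=1$ equals $1$. For $i\ge2$, we have
$m(a_i)/\mu_i=1-\mu_{i-1}/\mu_i\le\log(\mu_i/\mu_{i-1})$, and these logarithms
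sum to at most $\log(1/\epsilon)$.
\end{proof}

\section{Pathwise Stability}

Call a nonnegative sequence $g_1,\dots,g_T$ \emph{$k$-stable} if
$e^{-k\eta}g_t\le g_{t+1}\le e^{k\eta}g_t$ for all $t<T$.

\begin{lemma}[Stability]\label{lem:stable}
On every sample path and for all $c,a$, the sequence $|r_{t,c}(a)-d(a)|$ is
$1$-stable and the sequence $h_t(a)$ is $2$-stable.
\end{lemma}

\begin{proof}
In the ratio
\[
\frac{p_{t+1,c}(a)}{p_{t,c}(a)}
=\frac{e^{-\eta\hl_{t,c}(a)}}{\sum_b p_{t,c}(b)\,e^{-\eta\hl_{t,c}(b)}},
\]
the numerator and denominator on the right both lie in $[e^{-\eta},1]$. So
$p_{t,c}(a)$ is $1$-stable. Nonnegative constants are $1$-stable, as are
nonnegative linear combinations of $1$-stable sequences. Therefore
$r_{t,c}(V)$ and $m_t(V)$ are $1$-stable for every $V\subseteq[K]$. Finally,
$|r_{t,c}(a)-d(a)|$ equals $r_{t,c}(\{a\})$ for $a\in S$ and
$r_{t,c}([K]\setminus\{a\})$ for $a\in\bar S$, while
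$h_t(a)=m_t([K]\setminus\Nin(a))/m_t(\Nin(a))$.
\end{proof}

\section{Biases 1 and 2: Summation by Parts}

The next identity is the core of the proof.

\begin{lemma}[Bias identity]\label{lem:parts}
Fix $c$ and $a$, and write $\ell_t,\hl_t,h_t,d$ for
$\ell_{t,c}(a),\hl_{t,c}(a),h_t(a),d(a)$. For $t\in[T]$, let $u_t\in[0,1]$ be
$\F_{t-1}$-measurable and put $g_t=|u_t-d|\,h_t$. Put $g_{T+1}=0$. Then
\begin{equation}\label{eq:parts}
\E\sum_{t=1}^T(u_t-d)(\ell_t-\hl_t)
=\E\sum_{t=1}^T(g_t-\lambda g_{t+1})\,|\hl_t-d|.
\end{equation}
\end{lemma}

\begin{proof}
Let $y_t=\hl_t-d$, and let $I_t$ be the indicator of $A_t\in\Nin(a)$. The
variable $D_t=\ell_t-d-\lambda y_{t-1}$ is $\F_{t-1}$-measurable. The update
rule sets $y_t=\ell_t-d$ if $I_t=1$ and $y_t=\lambda y_{t-1}$ if $I_t=0$.
Hence
\[
\ell_t-\hl_t=(1-I_t)D_t,\qquad y_t-\lambda y_{t-1}=I_tD_t.
\]
By the definition of the odds,
$\E[1-I_t\mid\F_{t-1}]=h_t\,\E[I_t\mid\F_{t-1}]$. Multiplying by $(u_t-d)D_t$
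and taking expectations gives
\[
\E\bigl[(u_t-d)(\ell_t-\hl_t)\bigr]
=\E\bigl[(u_t-d)\,h_t\,(y_t-\lambda y_{t-1})\bigr]
=\E\bigl[g_t|y_t|-\lambda g_t|y_{t-1}|\bigr].
\]
The last equality holds because $u_t-d$, $y_t$ and $y_{t-1}$ are all
nonnegative when $d=0$ and all nonpositive when $d=1$. Now sum over $t$ and
use $y_0=0$ and $g_{T+1}=0$.
\end{proof}

\begin{lemma}[Biases 1 and 2]\label{lem:bias}
Let $\Gamma=1+2\alpha\log(eK/\eta)$. Then $\Bias_2\ge0$ and
$\Bias_1\le(1+5\eta T)\,\Gamma$.
\end{lemma}

\begin{proof}
First take $u_t=\pi_c(a)$ in Lemma~\ref{lem:parts}. This does not depend on
$t$, so $g_1,\dots,g_T$ is $2$-stable by Lemma~\ref{lem:stable}. Since
$\lambda=e^{-2\eta}$, we have $\lambda g_{t+1}\le g_t$ for every $t\le T$.
Thus \eqref{eq:parts} is nonnegative. Summing over $a$, and over $c$ with
weights $\nu(c)$, gives $\Bias_2\ge0$.

Next take $u_t=r_{t,c}(a)$. By Lemma~\ref{lem:stable}, the sequence
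$g_t=|r_{t,c}(a)-d(a)|\,h_t(a)$ is $3$-stable. So for $t<T$,
\[
g_t-\lambda g_{t+1}\le(1-e^{-5\eta})\,g_t\le5\eta\,g_t.
\]
Since $|\hl_t-d|\le1$, the quantity \eqref{eq:parts} is at most
$\E\bigl[g_T+5\eta\sum_{t<T}g_t\bigr]$. It remains to show that, for each $t$,
the $\nu$-weighted sum of $g_t$ over $c$ and $a$ is at most $\Gamma$. That sum
equals
\[
\sum_{a\in S}m_t(a)\,h_t(a)+\sum_{a\in\bar S}(1-m_t(a))\,h_t(a).
\]
We have $h_t(a)\le1/w_t(a)$ and $m_t(a)\ge\eta/K$, so Lemma~\ref{lem:graph}
bounds the first part by $2\alpha\log(eK/\eta)$. For $a\in\bar S$, we have
$w_t(a)=1-m_t(a)$, and therefore $(1-m_t(a))h_t(a)=m_t(a)$. So the second part
equals $m_t(\bar S)\le1$.
\end{proof}

\section{The FTRL Term}

This is the classical bound for exponential weights \citep{FS97}.

\begin{lemma}[Exponential weights]\label{lem:ftrl}
$\FTRL\le\log K/\eta+2\eta T$.
\end{lemma}

\begin{proof}
Fix $c$ and a sample path. Let
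$Z_t=\sum_a\exp\bigl(-\eta\sum_{s=1}^{t-1}\hl_{s,c}(a)\bigr)$, so that
$Z_1=K$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and $\log z\le z-1$, we get
\[
\log\frac{Z_{t+1}}{Z_t}
=\log\sum_a p_{t,c}(a)\,e^{-\eta\hl_{t,c}(a)}
\le-\eta\ip{p_{t,c},\hl_{t,c}}+\frac{\eta^2}{2}.
\]
Also $\log Z_{T+1}\ge-\eta\sum_t\ip{\pi_c,\hl_{t,c}}$. Summing over $t$ gives
$\sum_t\ip{p_{t,c}-\pi_c,\hl_{t,c}}\le\log K/\eta+\eta T/2$. Replacing
$p_{t,c}$ by $r_{t,c}$ adds at most $\eta$ per round. Average over $c$ and
take expectations.
\end{proof}

\section{Assembly of the Main Theorem}

By \eqref{eq:decomp} and Lemmas~\ref{lem:bias} and~\ref{lem:ftrl}, every
$\eta\in(0,1]$ gives
\[
\Reg_T(\pi)\le\frac{\log K}{\eta}+2\eta T+(1+5\eta T)\,\Gamma.
\]
The value $\eta=\sqrt{\log K/(\alpha\iota T)}$ lies in $(0,1]$ and satisfies
\[
\frac{\log K}{\eta}=\eta T\alpha\iota=\sqrt{\alpha T\iota\log K}=:R.
\]
If $\eta T<1$, then trivially $\Reg_T(\pi)\le T<1/\eta\le2R$, because
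$\log K\ge1/2$. If $\eta T\ge1$, then $1+5\eta T\le6\eta T$ and
$\Gamma\le1+2\alpha\iota\le3\alpha\iota$. In this case
$\Reg_T(\pi)\le R+2R+18R=21R$. This proves Theorem~\ref{thm:main}. \qed

\end{document}
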